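# Critical angles between two convex cones: which ones survive perturbation?

Claude

*Autonomous unpublished manuscript*

**Abstract** A critical angle between two closed convex cones may disappear under an arbitrarily small perturbation of the cones. We determine when an isolated proper critical pair disappears, for two semialgebraic cones in $\mathbb R^n$, neither of which is a linear subspace. If $n\ne7$, the pair can be destroyed exactly when two links, one primal and one dual, are contractible. Otherwise it persists, and its angle obeys a Lipschitz estimate with constant one, however degenerate the pair may be. For $n=7$ the criterion is false, because of Akbulut's corks. For rational data, the stability of such a pair is decidable if $n\le6$. For each $n\ge16$ it is undecidable, even for polyhedral cones.

**Keywords** Critical angle · Convex cone · Lower-semicontinuity · h-cobordism · Cork · Undecidability

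**Mathematics Subject Classification** 52A20 · 57R80 · 58E05 · 90C26 · 90C31

## 1 Introduction

This work brings together the perturbation theory of critical angles and the cancellation theory of critical points. Let $n\ge3$, let $S$ be the unit sphere of $\mathbb R^n$, and let $\mathcal C$ be the set of closed convex cones other than $\{0\}$ and $\mathbb R^n$. For $K\in\mathcal C$, we write $K^*$ for the dual cone, $K^\circ=-K^*$ for the polar cone, and $\Pi_K$ for the projection onto $K$. The following notion was introduced by Seeger and Sossa (2016), after the single-cone theory of Iusem and Seeger (2005).

**Definition 1.1** A *critical pair* of $(P,Q)\in\mathcal C^2$ is a pair $(u,v)$ such that
$$u\in P\cap S,\quad v\in Q\cap S,\quad v-\langle u,v\rangle u\in P^*,\quad u-\langle u,v\rangle v\in Q^*. \tag{1}$$
Its angle $\theta=\angle(u,v)$ is a *critical angle*, and $\Gamma(P,Q)$ is the set of all critical angles. The pair is *proper* if $0<\theta<\pi$. It is *isolated* if some neighborhood of it contains no other critical pair.

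These are the stationary points of the angle maximization problem. Their computation is studied by de Oliveira et al. (2023) and Barbarino et al. (2025). In applications such as canonical analysis (Tenenhaus 1988) the cones are known only approximately, so one needs to know which critical angles withstand errors in the data.

For linear subspaces one recovers the principal angles, whose perturbation theory is classical (Björck and Golub 1973). For cones, Seeger and Sossa (2016, Sect. 5) prove that the largest critical angle is Lipschitzian, and that $\Gamma$ is upper-semicontinuous but not lower-semicontinuous. Our aim is to find out what separates the critical angles that survive from those that do not.

Put $d_K(x):=\min_{z\in K\cap S}\angle(x,z)$. The Hausdorff distance between two cones, measured in angles, is $\delta(K,\tilde K)=\max_S|d_K-d_{\tilde K}|$. The size of a perturbation $(\tilde P,\tilde Q)\in\mathcal C^2$ of $(P,Q)$ is
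$$\Delta:=\delta(P,\tilde P)+\delta(Q,\tilde Q).$$

**Definition 1.2** A critical pair $(u,v)$ with angle $\theta$ is *stable* if each of its neighborhoods contains a critical pair $(\tilde u,\tilde v)$ of $(\tilde P,\tilde Q)$ as soon as $\Delta$ is small enough. It is *Lipschitz stable* if one can also require
$$|\angle(\tilde u,\tilde v)-\theta|\le\Delta .$$
A critical angle $\theta$ is *stable* if $\operatorname{dist}(\theta,\Gamma(\tilde P,\tilde Q))\to0$ as $\Delta\to0$.

The case of two rays shows that the constant one in this estimate cannot be lowered.

We work with semialgebraic cones, a class that includes the polyhedral, ellipsoidal, semidefinite and copositive ones. The perturbed cones are arbitrary. Let $A$ be a semialgebraic set and $o\notin A$. By the local conic structure theorem (Bochnak et al. 1998, Sect. 9.3), the inclusions between the intersections of $A$ with small balls around $o$ are homotopy equivalences. Their common homotopy type is the *link* of $A$ at $o$.

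**Definition 1.3** The *primal link* $\mathrm{Lk}(u,v)$ of a proper critical pair is the link at $(u,v)$ of
$$\{(\tilde u,\tilde v)\in(P\cap S)\times(Q\cap S):\ \angle(\tilde u,\tilde v)>\theta\}.$$
The *dual link* $\mathrm{Lk}^*(u,v)$ is the primal link, relative to $(P^*,Q^*)$, of the conjugate pair
$$(u^*,v^*):=(v-u\cos\theta,\ u-v\cos\theta)/\sin\theta .$$

The conjugate pair is critical by Seeger and Sossa (2016, Theorem 2.1). At a local maximizer the primal link is empty. The empty set counts as neither contractible nor acyclic. Our main result is the following.

**Theorem 1.4** *Let $P,Q\in\mathcal C$ be semialgebraic, neither of them a linear subspace. Let $(u,v)$ be an isolated proper critical pair. Consider the conditions:*

(a) *$(u,v)$ is stable;*

(b) *$(u,v)$ is Lipschitz stable;*

(c) *at least one of $\mathrm{Lk}(u,v)$ and $\mathrm{Lk}^*(u,v)$ is not contractible.*

*Then* (c) ⇒ (b) ⇒ (a). *If $n\neq7$, the three conditions are equivalent.*

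Several classical ideas enter the proof. That nontrivial local topology forces a critical point to persist goes back to Gromoll and Meyer (1969) and Conley (1978); see also Dancer (1984). The constant one comes from interleaving sublevel sets, as in Cohen-Steiner et al. (2007). For smooth functions, the use of h-cobordisms to cancel or classify critical points is well established (Smale 1962; Takens 1968; King 1978; Reineck 1992).

The new difficulty is convexity. The cones have corners and flat faces, the angle function cannot be modified freely, and a convex cone may admit no localized perturbation at all. We show that convexity nevertheless creates no further obstruction. Unlike the strong stability of Kojima (1980), our notion does not ask for a unique perturbed solution. It is closer to the essential fixed points of O'Neill (1953), but an integer index does not determine it.

The paper is organized as follows.

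- Section 2 reduces the problem to one function of $n-2$ variables.
- Section 3 proves that (c) implies (b).
- Section 4 proves that (a) implies (c) when $n\ne7$.
- Section 5 gives simpler criteria in special cases, and treats angles formed by a single pair.
- Section 6 shows that the exception $n=7$ is real.
- Section 7 proves undecidability for polyhedral cones.

We do not characterize the stability of nonisolated pairs, nor that of an angle formed by several unstable pairs.

### 1.1 A motivating example

Table 1 of Seeger and Sossa (2016) lists the critical angles between $\mathbb R^5_+$ and the Schur cone. One of them is $\arccos(-1/\sqrt3)\approx0.6959\pi$. Nothing in the table sets it apart. Example 5.4 shows that arbitrarily small perturbations can clear a fixed neighborhood of this value of all critical angles.

## 2 Reduction to a function of $n-2$ variables

For $K\in\mathcal C$ and $x\in S\setminus(K\cup K^\circ)$, Moreau's theorem gives a unique representation
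$$x=p\cos d+q\sin d,\qquad p\in K\cap S,\quad q\in K^\circ\cap S,\quad p\perp q,\quad 0<d<\pi/2. \tag{2}$$
Here $d=d_K(x)=\pi/2-d_{K^\circ}(x)$. We write $p=p_K(x)$ and $q=q_K(x)$. Recall that $\Pi_K$ is the gradient of $\frac12\|\Pi_K(\cdot)\|^2$. Hence $d_K$ is $C^{1,1}$ near $x$, and its gradient is the unit vector $\nu=\nu_K(x)=q\cos d-p\sin d$. Thus
$$p=x\cos d-\nu\sin d,\qquad q=x\sin d+\nu\cos d. \tag{3}$$
All these objects depend continuously on $(K,x)$.

Fix a proper critical pair $(u,v)$ of $(P,Q)$ with angle $\theta$. Put $R=-Q$, $w=-v$ and $r=(\pi-\theta)/2$. There are orthonormal vectors $c,e$ with
$$u=c\cos r-e\sin r,\qquad w=c\cos r+e\sin r .$$
System (1) says that the arc joining $u$ and $w$ leaves $u$ in a direction of $P^\circ$, and leaves $w$ in a direction of $R^\circ$. Hence $d_P(c)=d_R(c)=r$ and $\nu_P(c)=e=-\nu_R(c)$.

Let $H=e^\perp$, $E=\{c,e\}^\perp$ and $m=\dim E=n-2$. Let $B_s$ and $S_s$ be the closed ball and the sphere of radius $s$ in $E$. For small $\xi\in E$, set $x_\xi=(c+\xi)/\|c+\xi\|$ and
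$$a(\xi)=d_P(x_\xi)-r,\qquad b(\xi)=d_R(x_\xi)-r,\qquad f=a+b .$$
Both $a$ and $b$ vanish at $0$ together with their gradients. We call $f$ the *reduced function*. For a perturbation $(\tilde P,\tilde Q)$, we put $\tilde R=-\tilde Q$ and define $\tilde f$ with the same $c,e,r$.

For unit vectors $(\tilde u,\tilde w)$ near $(u,w)$, the arc joining them meets $H$ at a single point $x_\xi$. We write $\xi=\operatorname{cr}(\tilde u,\tilde w)$. This map is continuous and vanishes at $(u,w)$.

**Lemma 2.1** *There are $\rho>0$ and a neighborhood $V$ of $(u,v)$ such that the following hold for small $\Delta$.*

(a) *$\tilde f\in C^{1,1}(B_\rho)$ and $|\tilde f-f|\le\Delta$. Moreover, $\tilde f\to f$ in $C^1(B_\rho)$ as $\Delta\to0$.*

(b) *If $\xi\in B_\rho$ is critical for $\tilde f$, then $(p_{\tilde P}(x_\xi),-p_{\tilde R}(x_\xi))$ is a critical pair of $(\tilde P,\tilde Q)$ with angle $\theta-\tilde f(\xi)$. Distinct critical points give distinct pairs.*

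(c) *If $(\tilde u,\tilde v)\in V$ is a critical pair of $(\tilde P,\tilde Q)$, then $\operatorname{cr}(\tilde u,-\tilde v)$ is critical for $\tilde f$.*

*Proof* Part (a) follows from the preceding remarks and the definition of $\delta$. By continuity, we may assume that $\langle\nu_{\tilde P},e\rangle>0>\langle\nu_{\tilde R},e\rangle$ at the points $x_\xi$, $\xi\in B_\rho$.

The equation $\nabla\tilde f(\xi)=0$ says that the unit vectors $\nu_{\tilde P}$ and $\nu_{\tilde R}$ have opposite components in $H$. Their components along $e$ have opposite signs, so this means $\nu_{\tilde P}=-\nu_{\tilde R}$. By (3), the arc joining $p_{\tilde P}$ and $p_{\tilde R}$ then crosses $H$ at $x_\xi$. It has length $2r+\tilde f(\xi)$, and it leaves its endpoints in the directions $q_{\tilde P}$ and $q_{\tilde R}$. This proves (b).

In (c), the two halves of the arc provide the representations (2) of the crossing point for $\tilde P$ and $\tilde R$. Hence $\nu_{\tilde P}=-\nu_{\tilde R}$ there. □

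From now on $P$ and $Q$ are semialgebraic. The function $\cos2r-\cos(2r+f)$ is then semialgebraic. It has the sign of $f$, and its gradient is a positive multiple of $\nabla f$. So the conic structure theorem and the curve selection lemma apply to the sets considered below.

**Proposition 2.2** *The links of $\{f<0\}$ and $\{f>0\}$ at $0$ are $\mathrm{Lk}(u,v)$ and $\mathrm{Lk}^*(u,v)$, respectively.*

*Proof* Let $A=\{(\tilde u,\tilde w)\in(P\cap S)\times(R\cap S):\angle(\tilde u,\tilde w)<2r\}$, and put $\iota(\xi)=(p_P(x_\xi),p_R(x_\xi))$. Near the base points,
$$2r+f(\operatorname{cr}(\tilde u,\tilde w))\le\angle(\tilde u,\tilde w),\qquad \angle(\iota(\xi))\le2r+f(\xi).$$
So $\operatorname{cr}$ maps $A$ into $\{f<0\}$, and $\iota$ maps $\{f<0\}$ into $A$. We use the fact that $\angle(z,\cdot)$ is convex along arcs in the open hemisphere centered at $z$.

Let $(\tilde u,\tilde w)\in A$ have crossing point $x$. Move $\tilde u$ to $p_P(x)$ and $\tilde w$ to $p_R(x)$ along arcs. Their angles with $x$ never exceed the initial ones, so the pair stays in $A$. This is a homotopy from the identity to $\iota\circ\operatorname{cr}$.

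Now let $f(\xi)<0$ and $\iota(\xi)=(\tilde u,\tilde w)$. The function $\angle(\cdot,\tilde u)+\angle(\cdot,\tilde w)$ majorizes $d_P+d_R$. It is smaller than $2r$ at $x_\xi$ and at the crossing point of $(\tilde u,\tilde w)$. Hence $f<0$ on the segment from $\xi$ to $\operatorname{cr}(\iota(\xi))$. This gives a homotopy from the identity to $\operatorname{cr}\circ\iota$.

The tracks of both homotopies shrink to the base points as the starting point does. Taking nested small balls, we obtain three consecutive maps $\operatorname{cr},\iota,\operatorname{cr}$ whose two compositions are homotopic to inclusions, and so are homotopy equivalences. Therefore $\iota$ is a homotopy equivalence.

For the dual link, apply this result to the pair $(-u^*,-v^*)$ of $(P^\circ,Q^\circ)$. The point $c$ and the space $E$ are unchanged, while $P,R,r$ become $P^\circ,R^\circ,\pi/2-r$. The reduced function is therefore $-f$. □

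**Remark 2.3** If $\theta>\pi/2$, criticality reads $\Pi_Pw=|\cos\theta|\,u$ and $\Pi_Ru=|\cos\theta|\,w$. Moving $\tilde w$ along the arc to $p_R(\tilde u)$ shows that $\mathrm{Lk}(u,v)$ is then the link at $u$ of $\{\tilde u\in P\cap S:\|\Pi_R\tilde u\|>|\cos\theta|\}$.

The next lemma is a standard argument of Milnor (1968).

**Lemma 2.4** *If $(u,v)$ is isolated, then for all small $\xi\ne0$ and all $\lambda\in\mathbb R$,*
$$\nabla f(\xi)=\lambda\xi\quad\Longrightarrow\quad\lambda f(\xi)>0. \tag{4}$$
*In particular, $0$ is a regular value of $f|_{S_s}$ for small $s>0$.*

*Proof* Lemma 2.1(b) excludes $\lambda=0$. If (4) fails arbitrarily near $0$, it fails along a semialgebraic curve $\xi(t)$ issuing from $0$. For small $t>0$, the norm $\|\xi(t)\|$ is strictly increasing and $\lambda(t)$ has constant sign. Since $\frac{d}{dt}f(\xi)=\frac\lambda2\frac d{dt}\|\xi\|^2$, the number $f(\xi(t))$ has that same sign. This is a contradiction. □

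## 3 Lipschitz persistence of a critical pair

**Proposition 3.1** *Let $(u,v)$ be isolated, with at least one noncontractible link, and let $s>0$ be small. Then each function $g$ close enough to $f$ in $C^1(B_s)$ has a critical point $\xi\in B_s$ with $|g(\xi)|\le\max_{B_s}|g-f|$.*

*Proof* All sets below are intersected with $B_s$. After changing the signs of $f$ and $g$ if necessary, we may assume that $\{f<0\}$ is not contractible. The set $\{f\le0\}$ is contractible by the conic structure theorem.

By Lemma 2.4, there is $\kappa>0$ such that neither $f|_{S_s}$ nor any nearby $g|_{S_s}$ has a critical value in $[-2\kappa,2\kappa]$. Let $\varepsilon=\max|g-f|<\kappa$, and suppose that the conclusion fails. By compactness, there is $t\in(\varepsilon,\kappa)$ such that $g$ has no critical point in $\{|g|\le t\}$. Consider the inclusions
$$\{f\le-2t\}\subseteq\{g\le-t\}\subseteq\{f<0\}\subseteq\{f\le0\}\subseteq\{g\le t\}.$$

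A partition of unity gives a smooth vector field, tangent to $S_s$, along which $g$ strictly decreases on $\{|g|\le t\}$. Its flow deformation retracts $\{g\le t\}$ onto $\{g\le-t\}$. In the same way, $\{f<0\}$ deformation retracts onto $\{f\le-2t\}$.

The first of these homotopy equivalences factors through the contractible set $\{f\le0\}$. So $\{g\le-t\}$ is contractible. The second factors through $\{g\le-t\}$. So $\{f<0\}$ is contractible, a contradiction. □

Apply this to $g=\tilde f$ with $s$ arbitrarily small, and use Lemma 2.1(a),(b). This proves (c) ⇒ (b) in Theorem 1.4. The implication (b) ⇒ (a) is trivial.

## 4 Cancellation within the class of convex cones

We first remove the critical point of $f$ without regard to convexity. We then make the modification compatible with convexity, and finally we build the cones.

### 4.1 Cancelling the critical point

We use the relative h-cobordism theorem (Smale 1962; see also Milnor 1965) in the following form. Let $W$ be a compact simply connected smooth manifold with corners, of dimension at least six. Suppose that its boundary consists of two ends $W^\pm$ and a side $\Sigma\times[-\kappa,\kappa]$, and that both inclusions $W^\pm\subseteq W$ are homotopy equivalences. Then the product structure of the side extends to a diffeomorphism $W\cong W^-\times[-\kappa,\kappa]$.

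**Lemma 4.1** *Let $(u,v)$ be isolated with both links contractible, and let $m\ne5$. For every small $s>0$, there is $g\in C^{1,1}(B_s)$ that has no critical point and equals $f$ near $S_s$.*

*Proof* Write $\xi=t\sigma$ with $\sigma\in S_1$. Choose functions $h_t$ on $S_1$, jointly $C^{1,1}$ in $(t,\sigma)$, such that:

- $0$ is a regular value of each $h_t$;
- $h_t(\sigma)=f(t\sigma)$ for $s/2\le t\le s$;
- $h_t$ is a fixed smooth function $h$ for $t\le s/8$.

To obtain them, first freeze the radius smoothly, and then interpolate linearly to a $C^1$-close smooth function. By Proposition 2.2, the sets $\{h<0\}$ and $\{h>0\}$ are contractible.

Let $\Lambda$ be a smooth positive nondecreasing function on $(0,s]$, equal to $1$ near $s$. At a critical point of $\Lambda(t)h_t(\sigma)$ one has $\nabla h_t(\sigma)=0$ and
$$\Lambda'/\Lambda=-\partial_th_t/h_t .$$
On the set where $\nabla h_t=0$, the right side is negative for $t\ge s/2$, by (4). It is zero for $t\le s/8$, and bounded in between. So we can take $\Lambda'/\Lambda$ large enough on $(0,s/2]$ to exclude all critical points, with $\Lambda(t)$ proportional to $t$ near $0$.

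Near the origin, the resulting function is a multiple of $G(t\sigma):=t\,h(\sigma)$. By homogeneity, it remains to modify $G$ on a bounded set so that it becomes smooth and has no critical point.

Suppose that $m\le4$. If $m\ge2$, the boundary of the contractible domain $\{h\ge0\}$ is a homology sphere of dimension at most two, hence a sphere. By the Schoenflies theorem in these dimensions (Alexander 1924), an ambient isotopy carries the domain onto a hemisphere. Follow this isotopy, and then interpolate linearly to a linear form with the same signs. If $m=1$, only the interpolation is needed. The value $0$ stays regular throughout. We may therefore arrange from the start that $h$ is a nonzero linear form, and then $G$ needs no modification.

Suppose that $m\ge6$. Choose $\kappa>0$ such that $h$ has no critical value in $[-\kappa,\kappa]$, and put
$$W=\{\xi\in B_1:|G(\xi)|\le\kappa\},\qquad W^\pm=W\cap\{G=\pm\kappa\}. \tag{5}$$
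The manifold with corners $W$ is star-shaped. Radial projection identifies $W^\pm$ with $\{\pm h\ge\kappa\}$, which is contractible. The side $W\cap S_1$ is a product $\{h=0\}\times[-\kappa,\kappa]$, with $G$ as second coordinate. By the h-cobordism theorem, $W$ is a product. By uniqueness of collars, its second coordinate may be taken equal to $G$ near $\partial W$. Replace $G$ on $W$ by this coordinate. □

### 4.2 Making room for the cancellation

Lemma 4.1 gives no control on the Hessian of $g$, whereas convexity bounds the Hessians of $a$ and $b$. Call a function $a\in C^{1,1}(B_\rho)$ *admissible* if $0<r+a<\pi/2$ and both functions
$$\|c+\xi\|\cos(r+a(\xi)),\qquad\|c+\xi\|\sin(r+a(\xi)) \tag{6}$$
are convex. The function $a$ of Sect. 2 is admissible, because the functions (6) are then the distances from $c+\xi$ to $P^\circ$ and to $P$. The same holds for $b$.

Differentiating (6) twice shows that admissibility amounts to
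$$\pm\nabla^2a(\xi)\preceq M_\pm(\xi,a(\xi),\nabla a(\xi))\quad\text{a.e.}, \tag{7}$$
where $M_\pm$ are smooth matrix-valued maps with $M_+(0)=(\cot r)I$ and $M_-(0)=(\tan r)I$.

**Lemma 4.2** *Under the hypotheses of Lemma 4.1, let $\rho>0$ be small. There are admissible functions $a_k\to a$ and $b_k\to b$ in $C^1(B_\rho)$ such that $a_k+b_k$ has no critical point in $B_\rho$.*

*Proof* Near the origin, $M_\pm$ are Lipschitzian and $M_\pm\succeq2\gamma I$ for some $\gamma>0$. Moreover, $|a|\le C\|\xi\|^2$ and $\|\nabla a\|\le C\|\xi\|$. The constants $C$ below do not depend on $\rho$ or $\varepsilon$.

Given a small $\varepsilon>0$, choose a smooth nondecreasing function $\eta:[0,\rho]\to[0,1-\varepsilon]$ that vanishes near $0$, equals $1-\varepsilon$ on $[\varepsilon,\rho]$, and satisfies
$$t|\eta'(t)|+t^2|\eta''(t)|\le\varepsilon^2 .$$
It suffices to let $\eta$ vary slowly as a function of $\log t$. Put $\hat a=\eta(\|\xi\|)\,a$. Then
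$$\|\nabla^2\hat a-\eta\nabla^2a\|\le C\varepsilon^2,\qquad|\hat a-a|+\|\nabla\hat a-\nabla a\|\le C(1-\eta)\|\xi\|\le C\varepsilon .$$
Together with (7) and $1-\eta\ge\varepsilon$, these estimates give
$$M_\pm(\xi,\hat a,\nabla\hat a)\mp\nabla^2\hat a\ \succeq\ (1-\eta)(2\gamma-C\rho-C\varepsilon)I\ \succeq\ \gamma\varepsilon I,$$
provided that $C(\rho+\varepsilon)\le\gamma$. So $\hat a$ satisfies (7) with room to spare, and so does $\hat b=\eta b$.

Choose $s>0$ with $\eta=0$ on $[0,s]$. Take $g$ from Lemma 4.1 and extend it by $f$ outside $B_s$. For small enough $\tau>0$, the function $\hat a+\tau g$ is still admissible and is $C\varepsilon$-close to $a$ in $C^1$.

The sum $\hat a+\tau g+\hat b$ equals $\tau g$ on $B_s$, so it has no critical point there. Outside $B_s$ it equals $(\eta+\tau)f$. At a critical point of this function,
$$\nabla f=\lambda\xi\quad\text{with}\quad\lambda=-\frac{\eta'f}{(\eta+\tau)\|\xi\|}.$$
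Then $\lambda f\le0$, contrary to (4). Letting $\varepsilon\to0$ with $\rho$ fixed gives the sequences. □

### 4.3 From functions to cones

Let $\tilde a$ be admissible on $B_\rho$. On the convex cone $U=\{t(c+\xi):t>0,\ \xi\in B_\rho\}\subseteq H$, define $\alpha(t(c+\xi))=r+\tilde a(\xi)$. At points $x=x_\xi$ with $\|\nabla\alpha(x)\|<1$, put
$$d=\alpha(x),\qquad\nu=\nabla\alpha(x)+\sqrt{1-\|\nabla\alpha(x)\|^2}\;e,$$
and define orthonormal vectors $p(\xi),q(\xi)$ by (3). If $\tilde a$ is the function $a$ of Sect. 2, these are $p_P(x_\xi)$ and $q_P(x_\xi)$. For the cone $R$ and the function $b$, one uses $-e$ in place of $e$.

**Lemma 4.3** *Let $a$ be any admissible function on $B_\rho$ with $a(0)=0$ and $\nabla a(0)=0$. If $\rho'>0$ is small, and $\tilde a$ is admissible and close to $a$ in $C^1(B_\rho)$, then*
$$\langle p(\xi),q(\xi')\rangle\le0\quad\text{for all }\xi,\xi'\in B_{\rho'}.$$
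*Every closed convex cone $K$ with $p(B_{\rho'})\subseteq K$ and $q(B_{\rho'})\subseteq K^\circ$ satisfies $d_K(x_\xi)=r+\tilde a(\xi)$ on $B_{\rho'}$.*

*Proof* The functions $\varphi(z)=\|z\|\cos\alpha(z)$ and $\chi(z)=\|z\|\sin\alpha(z)$ are positively homogeneous and, by (6), convex on $U$. The components in $H$ of $p=p(\xi)$ and $q=q(\xi')$ are $\nabla\varphi(x_\xi)$ and $\nabla\chi(x_{\xi'})$. Hence
$$\langle p,z\rangle\le\varphi(z),\qquad\langle q,z\rangle\le\chi(z)\qquad\text{for all }z\in U.$$
The vectors $p$ and $q$ are close to $c\cos r-e\sin r$ and $c\sin r+e\cos r$. So there are $s,t>0$ such that $z=sp+tq$ lies in $H$ and is close to $c$. In particular, $z\in U$. If $\mu=\langle p,q\rangle$ were positive, we would get
$$\|z\|^2=\varphi(z)^2+\chi(z)^2\ge(s+t\mu)^2+(s\mu+t)^2>s^2+t^2+2st\mu=\|z\|^2 .$$
This proves the first assertion. The second follows from the uniqueness of (2). □

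The next lemma is the only place where linear subspaces must be excluded.

**Lemma 4.4** *Let $K\in\mathcal C$ not be a linear subspace. Let $Y\subseteq K\cap S$ and $N\subseteq K^\circ\cap S$ be compact sets, each contained in an open hemisphere. Let $Y_k\to Y$ and $N_k\to N$ be compact sets, converging in the Hausdorff metric, with $\langle p,q\rangle\le0$ on $Y_k\times N_k$. Then there are cones $K_k\to K$ in $\mathcal C$ with $Y_k\subseteq K_k$ and $N_k\subseteq K_k^\circ$ for large $k$.*

*Proof* Since $K$ is not a subspace, some $\ell\in K^*$ does not vanish identically on $K$. The sets
$$Z_\varepsilon=\{z\in K\cap S:\langle\ell,z\rangle\ge2\varepsilon\}$$
converge to $K\cap S$ as $\varepsilon\to0$. Let $\ell_1$ be a unit vector with $\langle\ell_1,\cdot\rangle>0$ on $Y$. Then $\langle\ell+\varepsilon\ell_1,\cdot\rangle>0$ on $Y\cup Z_\varepsilon$, so the convex hull of this compact set avoids $0$.

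Choose $y$ with $\langle y,\cdot\rangle\ge1$ on $N_k$ for all large $k$. Let $\tau_k$ be the Euclidean Hausdorff distance between $N_k$ and $N$. For $z\in Z_\varepsilon$ and $q\in N_k$ one has $\langle z,q\rangle\le\tau_k$, and hence $\langle z-\tau_ky,q\rangle\le0$. So the convex cone generated by $Y_k\cup(Z_\varepsilon-\tau_ky)$ satisfies both required inclusions.

The convex hulls of these generating sets converge to that of $Y\cup Z_\varepsilon$. Thus the cones are closed and pointed for large $k$, and they converge to the cone generated by $Y\cup Z_\varepsilon$. This limit contains $Z_\varepsilon$ and lies in $K$. Let $\varepsilon=\varepsilon_k$ tend to $0$ slowly enough. □

*Proof of* (a) ⇒ (c) *in Theorem 1.4* Suppose that both links are contractible and that $n\ne7$, so that $m\ne5$. Take $a_k,b_k$ from Lemma 4.2 and fix a small $\rho'$ as in Lemma 4.3. Apply Lemma 4.4 to $P$ and to the sets $p(B_{\rho'})$, $q(B_{\rho'})$ attached to $a_k$. Do the same for $R$ and $b_k$.

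This gives $(P_k,Q_k)\to(P,Q)$ whose reduced function on $B_{\rho'}$ is $a_k+b_k$. By Lemma 2.1(c), a fixed neighborhood of $(u,v)$ contains no critical pair of $(P_k,Q_k)$ for large $k$. So $(u,v)$ is unstable. □

## 5 Further characterizations of stability

Often the primal link is enough. Part (b) below covers the usual situation in canonical analysis, where there are more observations than generators.

**Corollary 5.1** *Let $P,Q$ and $(u,v)$ be as in Theorem 1.4.*

(a) *If $n\le6$, the pair is unstable if and only if $\mathrm{Lk}(u,v)$ is acyclic over $\mathbb Z$.*

(b) *If $P\cup Q$ does not span $\mathbb R^n$, the pair is unstable if and only if $\mathrm{Lk}(u,v)$ is contractible. This holds also for $n=7$.*

*Proof* Necessity follows from Theorem 1.4 in both cases.

(a) An acyclic compact domain in a sphere of dimension at most three is a ball, and so is the closure of its complement, as in the proof of Lemma 4.1. Hence both links are contractible.

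(b) By (a), we may assume that $n\ge7$. Let $X$ be a hyperplane containing $P\cup Q$. Critical pairs and primal links are the same in $X$ as in $\mathbb R^n$. If $n=7$, part (a) shows that the pair is already unstable in $X$.

Let $n\ge8$ and write $\xi=(\xi_0,t)\in(E\cap X)\times\mathbb R$. Since $\cos(r+a(\xi))=\|\Pi_P(c+\xi_0)\|/\|c+\xi\|$, and similarly for $b$, the function $f$ is strictly increasing in $|t|$. Take a small cylinder $\{\|\xi_0\|\le s,\ |t|\le\tau\}$, with $s$ so small that $f>0$ on both lids. By Alexander duality in a small sphere of $E\cap X$, the set $L=\{\|\xi_0\|\le s:f(\xi_0,0)>0\}$ is acyclic.

Inside the cylinder, $\{f>0\}$ is the union of the two open sets
$$\{f>0,\ \pm t>0\}\cup(L\times[-\tau,\tau]).$$
Each deformation retracts vertically onto a lid, and their intersection is $L\times[-\tau,\tau]$. The union is therefore simply connected and acyclic, hence contractible. Such cylinders form a neighborhood basis of $0$, so the dual link is contractible. Theorem 1.4 applies. □

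**Corollary 5.2** *Let $P,Q\in\mathcal C$ be semialgebraic, and let $\theta\in(0,\pi)$ be formed by exactly one critical pair. Then this pair is isolated, and $\theta$ is stable if and only if the pair is stable.*

*Proof* By curve selection, $f$ vanishes at all its critical points near $0$. Lemma 2.1 then shows that all nearby critical pairs have angle $\theta$, so the pair is isolated. A stable pair clearly has a stable angle. Conversely, as $\Delta\to0$, perturbed critical pairs whose angles tend to $\theta$ can accumulate only at a critical pair with angle $\theta$ (Seeger and Sossa 2016, proof of Proposition 5.1). □

The criterion is the same in the single-cone theory, where both cones are perturbed together.

**Corollary 5.3** *In Theorem 1.4, let $P=Q$ and $n\ne7$. An unstable pair can be destroyed by perturbations with $\tilde P=\tilde Q$.*

*Proof* Section 4 produces two patches for the same cone. One has $(p,q)$ near $(u,-u^*)$. The other, after a change of sign, has $(p,q)$ near $(v,-v^*)$. Since $\langle u,-v^*\rangle=\langle v,-u^*\rangle=-\sin\theta<0$, the inequality $\langle p,q\rangle\le0$ also holds across the two patches when $\rho'$ is small. Each of the sets $\{u,v\}$ and $\{-u^*,-v^*\}$ lies in an open hemisphere. Apply Lemma 4.4 to the union of the patches. □

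**Example 5.4** Let $P=\mathbb R^5_+$, and let $Q$ be the Schur cone, so that $Q^*$ consists of the nonincreasing vectors. The pair
$$u=(0,1,1,0,0)/\sqrt2,\qquad v=(2,-1,-1,0,0)/\sqrt6$$
is critical with $\cos\theta=-1/\sqrt3$. Write $\bar z=\Pi_{Q^*}z$, so that $\Pi_Rz=z-\bar z$.

By Remark 2.3, the first component $z$ of any critical pair with this angle satisfies $(z-\bar z)_+=z/3$. On each maximal block where $\bar z$ is constant and positive, every entry of $z$ is therefore $0$ or $3/2$ times the block mean. So there is exactly one such block, it has length three, and it comes first. Its first entry cannot exceed the mean. Hence $z=u$, and the pair is unique.

For $z=(s,1+t,1-t,x,y)$ with small parameters and $s,x,y\ge0$, the inequality $\|\Pi_Rz\|^2>\|z\|^2/3$ becomes
$$8s-2s^2+2x^2+2y^2<8t^2+3(y-x)_+^2 .$$
It is preserved when $s$ and $x$ decrease to $0$. What remains is the punctured half-plane $\{y\ge0,\ (t,y)\ne0\}$, which is contractible. By Corollaries 5.1 and 5.2, the angle is unstable.

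## 6 The exceptional dimension

Every smooth splitting of the sphere occurs, up to isotopy, as a pair of links.

**Lemma 6.1** *Let $h$ be a polynomial such that $0$ is a regular value of $h|_{S_1}$, and put $F(t\sigma)=t^3h(\sigma)$. For each $\theta\in(0,\pi)$, there are pointed semialgebraic cones with an isolated critical pair of angle $\theta$ whose reduced function satisfies $\cos(r+f)=\cos r-F$ near $0$. Its primal and dual links are $S_1\cap\{h<0\}$ and $S_1\cap\{h>0\}$.*

*Proof* Define $a$ by $\cos(r+a)=\cos r-F$, and let $b=0$. Both functions are $C^2$ and vanish to second order at $0$. By (7), they are admissible on a small ball. Let $P$ and $R$ be generated by the corresponding sets $p(B_{\rho'})$. These cones are closed, pointed and semialgebraic. By Lemma 4.3, the pair $(u,-w)$ is critical for $(P,-R)$, and $f=a$. By Euler's identity, the origin is the only critical point of $F$. Now use Lemma 2.1 and Proposition 2.2. □

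**Remark 6.2** Both links are needed in Theorem 1.4, and homology cannot replace homotopy. Embed in the $5$-sphere an acyclic $2$-complex with nontrivial fundamental group. The complement of a regular neighborhood is acyclic by Alexander duality and simply connected by general position, so it is contractible. Lemma 6.1 then gives a stable pair in $\mathbb R^8$ with a contractible primal link and an acyclic dual link.

We now use the following fact from four-dimensional topology.

*The standard $4$-sphere is the union of two compact contractible smooth manifolds $A_0,A_1$, meeting in their common boundary $\Sigma$, such that the identity of $\Sigma$ does not extend to a diffeomorphism $A_0\to A_1$.*

The first such *cork* is due to Akbulut (1991). The statement follows from the Theorem and Addendum (B) in Kirby (1996), applied to the h-cobordant but nondiffeomorphic manifolds of Donaldson (1987).

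**Theorem 6.3** *For each $\theta\in(0,\pi)$, there are pointed semialgebraic cones in $\mathbb R^7$ with an isolated critical pair of angle $\theta$ that is stable, although both of its links are contractible.*

*Proof* Here $S_1$ is the $4$-sphere. Approximating a defining function of $\Sigma$ by a polynomial changes the splitting only by an isotopy. So we may assume that $A_0=\{h\le0\}$ and $A_1=\{h\ge0\}$, with $h$ as in Lemma 6.1. Both links of the resulting pair are contractible.

Suppose that the pair is unstable. By Lemma 2.1, $f$ is a $C^1$-limit, on some ball $B_s$, of functions without critical points. The same is then true of $F$. By homogeneity we may take $s=1$, and by smoothing we may take the approximants $F_k$ smooth.

Define $W$ and $W^\pm$ by (5), with $F$ in place of $G$. Let $\zeta$ be a smooth cutoff function, equal to $1$ near $0$ and supported in the interior of $W$. For large $k$, the function $\hat F=F+\zeta(F_k-F)$ is smooth, has no critical point in $W$, and equals $F$ near $\partial W$.

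Choose a smooth vector field $X$ on $W$ that is tangent to the side and satisfies $d\hat F(X)=1$. Its flow gives a diffeomorphism $W^-\to W^+$. By radial projection, we get a diffeomorphism
$$\Phi:\{h\le-\kappa\}\to\{h\ge\kappa\}.$$
Extend the restriction of $X$ to the side $\{|h|\le\kappa\}$ to a smooth field on $S_1$, with flow $\phi_t$. On the boundary $\{h=-\kappa\}$, the map $\Phi$ equals $\phi_{2\kappa}$. Hence $\phi_{-\kappa}\circ\Phi\circ\phi_{-\kappa}$ is a diffeomorphism $A_0\to A_1$ that fixes $\Sigma$ pointwise. This contradicts the choice of the splitting. □

## 7 Stability in a pair of polyhedral cones

The homology of a semialgebraic set is computable (Basu et al. 2006). So for $n\le6$, Corollary 5.1(a) decides the stability of the pairs in Theorem 1.4 whenever the cones are defined over $\mathbb Q$.

For polyhedral cones, Seeger and Sossa (2016, Sect. 7) explain how to compute all critical angles in any dimension. We show that, in high dimension, one cannot compute which of them are stable. An undecidability result of a similar flavor, for robust solvability of equations, is due to Franek and Krčál (2015). We use Novikov's theorem: *no algorithm decides whether a finite simplicial complex of dimension at most five is contractible* (Volodin et al. 1974, Sect. 10; Tancer 2016, Appendix).

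**Theorem 7.1** *Fix $n\ge16$. Consider pairs of polyhedral cones in $\mathbb R^n$, given by rational generators, for which $3\pi/4$ is a critical angle formed by exactly one critical pair. No algorithm decides whether this angle is stable, even if neither cone is a subspace.*

*Proof* Put $k=n-4$ and write $\mathbb R^n=\mathbb R^2\times\mathbb R^{k+1}\times\mathbb R$. Let $T\subseteq\mathbb R^k$ be a rational polytope with $0$ in its interior. Call $T$ *transversal* if no unit vector $z\in T$ satisfies $\langle z,\cdot\rangle\le1$ on $T$.

Let $C$ be the cone generated by $T\times\{1\}$, and let $D=\mathbb R^k\times\mathbb R_-$. With $u=(1,0)$ and $w=(1,1)/\sqrt2$ in the first factor, put
$$P=\mathbb R_+u\times C\times\{0\},\qquad R=\mathbb R_+w\times D\times\{0\},\qquad Q=-R .$$
These cones have rational generators, are not subspaces, and do not span $\mathbb R^n$. The pair $(u,-w)$ is critical with angle $3\pi/4$.

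*Step 1: uniqueness.* Suppose that another critical pair has this angle. By Remark 2.3, and since projections act factorwise, its first vector has a nonzero component in $C$. This component is a multiple of some $(z,1)$ with $z\in T$, and
$$\Pi_C(z,0)=\Pi_C\Pi_D(z,1)=\tfrac12(z,1).$$
Hence $(z,-1)$ is orthogonal to $(z,1)$ and lies in $C^\circ$. This is impossible when $T$ is transversal.

*Step 2: the link.* For $\tilde u=(u,t(z,1),0)$ with $t\ge0$ and $z\in T$,
$$\|\Pi_R\tilde u\|^2-\tfrac12\|\tilde u\|^2=\tfrac12t^2(\|z\|^2-1).$$
By Remark 2.3, the primal link has the homotopy type of $T^+=\{z\in T:\|z\|>1\}$. For transversal $T$, Corollaries 5.1(b) and 5.2 now show that $3\pi/4$ is unstable if and only if $T^+$ is contractible.

*Step 3: every complex occurs.* Let $L$ be a finite complex of dimension at most five. Since $k-1\ge11$, it embeds in the unit sphere of $\mathbb R^k$. Take a smooth regular neighborhood $\{h\ge0\}$, where $h$ is smooth and has no critical value in an interval $[-\kappa,\kappa]$. For small $\varepsilon>0$, the function
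$$\gamma(z)=\|z\|\bigl(1-\varepsilon h(z/\|z\|)\bigr)$$
is the gauge of a convex body. Approximate this body by a rational polytope $T$, with gauge $\gamma_T$. Then $\gamma_T$ and all its subgradients are uniformly close to $\gamma$ and $\nabla\gamma$ on the unit sphere (Rockafellar 1970, Theorem 24.5).

For a close enough approximation, $1-\gamma_T$ has the sign of $h$ where $|h|\ge\kappa$. In the collar $\{|h|\le\kappa\}$, every subgradient of $\gamma_T$ has negative inner product with the tangential gradient of $h$. So $\gamma_T$ strictly decreases along the gradient lines of $h$ in the collar. By radial projection,
$$T^+\simeq\{z:\|z\|=1,\ \gamma_T(z)<1\}\simeq\{h>0\}\simeq L .$$
Moreover, $T$ is transversal. A unit vector violating the definition would satisfy $\gamma_T(z)=1$ and $z\in\partial\gamma_T(z)$. It would lie in the collar and have a subgradient with no tangential part.

*Step 4: effectivity.* Transversality is decidable. A finite complex homotopy equivalent to the semialgebraic set $T^+$ is computable by triangulation. By simplicial approximation, a homotopy equivalence between finite complexes has a finite certificate. Given $L$, we can therefore search through all rational polytopes and all certificates until we find a transversal $T$ with $T^+\simeq L$. By Step 3, the search terminates.

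An algorithm for stability would then decide whether $L$ is contractible, contrary to Novikov's theorem. □

An unstable angle can always be destroyed by polyhedral perturbations, because polyhedral cones are dense in $\mathcal C$ and $\Gamma$ is upper-semicontinuous. The number of generators needed, however, escapes every computable bound.

**Corollary 7.2** *Fix $n\ge16$. There is no computable function $N$ of the inputs of Theorem 7.1 such that, whenever the angle $3\pi/4$ is unstable, it is already unstable under perturbations by cones with at most $N$ generators each.*

*Proof* For a given $N$, instability under such perturbations is a first-order sentence over the real field. It is decidable by Tarski's theorem. A computable $N$ would thus contradict Theorem 7.1. □
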